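# How small must the trembling be? The critical noise level for the transport equation of a class of mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mean field games coupled through one scalar, Graber selects an equilibrium by means of the entropy solution of a transport equation in the positions of $N$ players, and justifies this selection using noise of size $\varepsilon^N$. We determine how far this scaling can be relaxed. Let the players be drawn independently from a density on $\mathbb R^d$, $d\ge2$, with Lipschitz logarithm and exponential tails, and put $\theta=d/(2d+2)$. Suppose the coupling is Lipschitz, and the velocity field is bounded, Hölder in time, Lipschitz in the scalar, and has two bounded space derivatives. We show that noise of size $\eta$ changes the selection by at most $\eta\exp(N^{\theta+o(1)})$ in expectation. Our main result is that $\theta$ is optimal in this class. For one fixed choice of data, and along a sequence of values of $N$, every noise larger than $\exp(-N^\theta/\log N)$ causes an error of order one. With two passive coordinates added, the example is a game with a uniformly convex Hamiltonian.

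## 1. Introduction

Mean field games, which originate in [LL07, HMC06], describe Nash equilibria in large populations. When there are several equilibria, one way to choose among them is to add noise and let it vanish. In a number of models this leads to an entropy solution of a conservation law [CDFP19, DF20, CD22]. Graber and Mészáros [GM24] found a class of deterministic games whose equilibria are described by a scalar transport equation on the Wasserstein space. For this class, Graber [Gra25] proposed a "trembling hand" selection: restrict the equation to $N$-point empirical measures and perturb each player by an independent Brownian motion. A different refinement with the same name, which perturbs relaxed controls, is studied in [CDZ26].

The noise in [Gra25] has size $\varepsilon^N$. This compensates for a constant that grows exponentially with $N$ in an error estimate of Kuznetsov type [Kuz76]. To our knowledge, that estimate is the best available for the mean error. One might expect the exponential to come only from the proof, since averages over $N$ players fluctuate on the scale $N^{-1/2}$, and polynomially small noise is already far below this scale.

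In this study we show that polynomially small noise is not enough, and that exponentially small noise is more than is needed. For independent initial positions in dimension $d\ge2$, under Assumptions 1.1 and 1.2 below, the critical size over all admissible data is
$$\exp\big(-N^{\theta+o(1)}\big),\qquad \theta:=\frac d{2d+2}.$$
The obstruction is that interacting shocks can double a perturbation about $N^\theta$ times before it reaches a typical configuration. In our example, along a sequence of values of $N$, the selected equilibrium is with high probability given by a binary digit of the barycenter located about $N^\theta$ places after the point.

Section 2 constructs the amplification mechanism explicitly. The main results are stated in Section 3 and proved in Sections 4 and 5. Section 6 lists some open questions, and Appendix A realizes the example as a game.

### 1.1. The setting

Time runs backward, as in [Gra25]. A player at $x$ at time $t$ who anticipates the scalar $\sigma$ has value $v(t,\sigma,x)$, where $\partial_tv+H(x,Dv)=0$ and $v(0,\sigma,x)=g(\sigma,x)$. Her optimal velocity is $b(t,\sigma,x)=D_pH(x,Dv(t,\sigma,x))$, and $x(s,t,\sigma,x)$ denotes its flow. Given a coupling $\sigma_0:\mathscr P_2(\mathbb R^d)\to\mathbb R$, the number $\sigma$ is a Nash equilibrium at $(t,\mu)$ if
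$$\sigma=\sigma_0\big(x(0,t,\sigma,\cdot)_\sharp\mu\big).\tag{1.1}$$

For $\mathbf x\in(\mathbb R^d)^N$ let $\mu^N_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$ and $\sigma_{0,N}(\mathbf x)=\sigma_0(\mu^N_{\mathbf x})$. The trembling hand solution $\sigma_{N,\eta}$ with noise $\eta>0$ solves
$$\partial_t\sigma+\sum_{i=1}^Nb(t,\sigma,x_i)\cdot D_{x_i}\sigma=\frac{\eta^2}2\Delta\sigma,\qquad\sigma(0,\cdot)=\sigma_{0,N}.\tag{1.2}$$
The selection $\sigma_N$ is the entropy solution for $\eta=0$. As in [Gra25, Theorem 3.3], we regard the pair $(b,\sigma_0)$ as the data.

**Assumption 1.1** (The data). The field $b:[0,T]\times[-1,1]\times\mathbb R^d\to\mathbb R^d$ is Hölder continuous in $t$, uniformly in $(\sigma,x)$. The functions $b,\partial_\sigma b,D_xb,D_x^2b$ are continuous and bounded by $\Lambda$. The coupling $\sigma_0$ takes values in $[-1,1]$ and is $\Lambda$-Lipschitz for $W_2$.

**Assumption 1.2** (The population). The probability density $m$ on $\mathbb R^d$ has a Lipschitz logarithm, and $m(x)\le Ce^{-|x|/C}$ for some $C>0$.

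Let $\mathbf X=(X_1,\dots,X_N)$ have law $m^{\otimes N}$. We study
$$\mathcal E_N(\eta):=\mathbb E\,\big|\sigma_N(T,\mathbf X)-\sigma_{N,\eta}(T,\mathbf X)\big|.$$
With $\eta=\varepsilon^N$ and $\sigma_0$ continuously differentiable, [Gra25, Theorem 3.3] gives
$$\int|\sigma_N-\sigma_{N,\eta}|(T,\mathbf x)\,d\mathbf x\le C\eta\,(Nd)^{7/2}e^{\Lambda d(2N+1)T}\Big(1+\int|D\sigma_{0,N}|\Big).$$
When $\sigma_0$ has bounded support, as is assumed there, it follows that
$$\mathcal E_N(\eta)\le\eta\,e^{CN}.\tag{1.3}$$

### 1.2. Notations and basic definitions

We write $e_1,\dots,e_d$ for the standard basis and $D_m$ for the Wasserstein derivative. A vector field $V$ on $\mathbb R^d$ acts on configurations by $\mathbf V(\mathbf x)=(V(x_1),\dots,V(x_N))$. We put $[s]_A=\max(-A,\min(A,s))$, and $\operatorname{med}$ is the median of three numbers.

We use the following classical facts [Kru70, Daf16]; see also [Gra25, Section 3.1]. For $\eta>0$, equation (1.2) has a unique bounded solution. It is classical for $t>0$, Lipschitz in $\mathbf x$, and takes values in $[-1,1]$. As $\eta\to0$ it converges to $\sigma_N$ in $L^1_{\rm loc}$ at each time. Entropy solutions obey the comparison principle, have finite speed of propagation, and are locally $L^1$-stable with respect to their initial data, with constants depending only on $N,d,\Lambda,T$.

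## 2. Amplification by shocks

To *run* a flux $F$ in the variable $x$ for a duration $\tau$ means to solve $\partial_tu+\partial_xF(u)=0$ in the entropy sense up to time $\tau$, with all other variables as parameters.

### 2.1. Collapse to a single shock

The following is a quantitative form of a classical fact, cf. [Daf16, Chapter XI].

**Lemma 2.1.** *Let $F$ be smooth and convex on $[u_R,u_L]$, with*
$$\kappa:=\tfrac12\big(F(u_L)+F(u_R)\big)-F\big(\tfrac{u_L+u_R}2\big)>0.$$
*Let $u_0:\mathbb R\to[u_R,u_L]$ equal $u_L$ to the left and $u_R$ to the right of an interval of length $2\rho$, and let $u$ be the entropy solution. Let $\bar u$ be the shock from $u_L$ to $u_R$ with $\int(u_0-\bar u(0))=0$. Then $u=\bar u$ outside the translate of the interval that moves with the shock. For $t\ge\rho(u_L-u_R)/\kappa$, we have $u=\bar u$ everywhere.*

*Proof.* The first claim follows by comparison with the shocks issued from the endpoints of the interval.

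Let $U_0$ be a primitive of $u_0$, and let $A_L,A_R$ be the affine functions that agree with it on the left and on the right. Put $A_M=\frac12(A_L+A_R)-\rho(u_L-u_R)$. Since $u_R\le U_0'\le u_L$,
$$\min(A_L,A_R,A_M)\le U_0\le\min(A_L,A_R).$$
We have $u=\partial_xU$, where $U$ is the viscosity solution of $\partial_tU+F(\partial_xU)=0$. By convexity of $F$, a minimum of affine solutions $A-tF(A')$ is a viscosity solution. Once $t\kappa\ge\rho(u_L-u_R)$, the solution issued from $A_M$ lies above the average of the other two. The two bounds on $U$ then coincide. ∎

Fix a smooth convex function $f$ such that
$$f=0\ \text{ on }[1,\infty),\qquad f'(u)=u-\tfrac34\ \text{ on }[-1,\tfrac12],\qquad f'\text{ is constant on }(-\infty,-2].$$
Put $\omega=f(-1)/4>0$. For the flux $f$, the shock from $3$ to $-1$ has speed $-\omega$, and the collapse time in Lemma 2.1 is $2\rho/\omega$. Running $\pm f$ does not change a function with values in $[1,3]$.

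### 2.2. A cascade that doubles a signal $n$ times

Let $|\delta|\le2^{-n-2}$ be the signal, and let $\zeta\in(-1,1)$ be a parameter. Put $\xi_0:=4+4\delta$ and $U_0:=-1$. For $1\le k\le n$, define a function of $(\xi_1,\dots,\xi_k)\in\mathbb R^k$ by
$$U_k=\begin{cases}3,&\xi_k<q_k:=57-\zeta+4[\xi_{k-1}]_5,\\ 1,&q_k<\xi_k<81+\zeta,\\ U_{k-1},&81+\zeta<\xi_k<113+\zeta,\\ -1,&\xi_k>113+\zeta.\end{cases}\tag{2.1}$$
Note that $36\le q_k\le78$. *Stage $k$* consists of running $f$ in $\xi_k$ for a duration $80/\omega$, and then running $-f$ in $\xi_k$ for a duration $4$.

**Proposition 2.2.** *Stages $1,\dots,n$, applied in this order to $U_n$, produce a function equal to $2^n\delta-\xi_n/4$ on $[-1,1]^n$.*

*Proof.* Let $R_k$ be the result of applying the first $k$ stages to $U_k$. We show that $R_k=2^k\delta-\xi_k/4$ on $[-1,1]^k$. For $k=0$ this is the definition of $\xi_0$.

During the first $k-1$ stages, $\xi_k$ is a parameter. If $\xi_k<81+\zeta$, then $U_k$ takes values in $\{1,3\}$. If $\xi_k>113+\zeta$, it is constant. In both cases it does not change. Hence, just before stage $k$, we have (2.1) with $U_{k-1}$ replaced by $R_{k-1}$.

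Fix $\xi_1,\dots,\xi_{k-1}\in[-1,1]$ and apply Lemma 2.1 in $\xi_k$, with $\rho=40$. The shock with the same mass starts at the point $x_*$ given by
$$4(x_*-q_k)=2(81+\zeta-q_k)+32(R_{k-1}+1).$$
Thus
$$x_*=77+2\xi_{k-1}+8R_{k-1}=77+4\cdot2^k\delta .$$
After the duration $80/\omega$, the solution is a single shock at $x_*-80$. Running $-f$ opens it into a rarefaction wave. The part of this wave with values in $[-1,\frac12]$ is given by $\frac34-u=(\xi_k-x_*+80)/4$, that is, $u=2^k\delta-\xi_k/4$. For $|\xi_k|\le1$ this value does lie in $[-\frac12,\frac12]$. ∎

The position $q_k$ is chosen so that both $\xi_{k-1}$ and $\zeta$ cancel in $x_*$. Only the signal is amplified, and the cube on which it can be read does not shrink.

### 2.3. Producing the cascade from smooth data

The function $U_n$ is discontinuous, but its dependence on $\zeta$ is simple.

**Lemma 2.3.** *There are functions $-1\le\alpha\le\gamma\le1$ of $(\xi_0,\dots,\xi_n)\in\mathbb R^{n+1}$ such that $U_n$ equals $-1$ for $\zeta<\alpha$, equals $3$ for $\alpha<\zeta<\gamma$, and equals $1$ for $\zeta>\gamma$. Both are $4$-Lipschitz for the sup norm. The function $\alpha$ does not depend on $\xi_0$, and $\gamma$ is nondecreasing in $\xi_0$. If $\xi_n<36$, then $(\alpha,\gamma)=(-1,1)$.*

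*Proof.* Put $\alpha_0=\gamma_0=1$, $\pi_k=57+4[\xi_{k-1}]_5-\xi_k$, and
$$\alpha_k=\big[\operatorname{med}(\xi_k-113,\alpha_{k-1},\xi_k-81)\big]_1,$$
$$\gamma_k=\big[\max\{\pi_k,\operatorname{med}(\xi_k-113,\gamma_{k-1},\xi_k-81)\}\big]_1.$$
If $\pi_k\le-1$, the first case of (2.1) does not occur. Then $U_k$ is $-1$ for $\zeta<\xi_k-113$, is $1$ for $\zeta>\xi_k-81$, and is $U_{k-1}$ in between. If $\pi_k>-1$, then $\xi_k<78$, so only the first two cases occur, and they are separated by $\zeta=\pi_k$. By induction, $(\alpha_k,\gamma_k)$ describes $U_k$ in either situation. The stated properties of $(\alpha,\gamma)=(\alpha_n,\gamma_n)$ follow from the recursion. ∎

Profiles of this shape can be reached from smooth ones. On $[-1,3]$ put
$$F(u)=\tfrac14(u-1)(u-3)-6f(u)/f(-1),$$
and extend $F$ smoothly to $\mathbb R$ with $F'$ constant on $(-\infty,-2]$. Let $\Theta$ be smooth and nondecreasing, with $\Theta=0$ on $(-\infty,-1]$ and $\Theta(s)+\Theta(-s)=1$. For $\rho>0$ and $z_-\le z_+$, set
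$$P(z;z_-,z_+)=-1+4\Theta\Big(\frac{z-z_-+12\rho}\rho\Big)-2\Theta\Big(\frac{z-z_+}\rho\Big).$$

**Proposition 2.4.** *Starting from $P$, run $-f$ in $z$ for a duration $2\rho/\omega$, and then $F$ for a duration $10\rho$. The result equals $-1$ for $z<z_-$, equals $3$ for $z_-<z<z_+$, and equals $1$ for $z>z_+$.*

*Proof.* During the first run, the decreasing ramp takes values in $[1,3]$ and does not move. By Lemma 2.1, reflected in $z$, the increasing ramp stays to the left of $z_--9\rho$ and becomes a shock from $-1$ to $3$ at $z_--10\rho$.

For the second run, observe that $F(u)\ge u-3$ on $[-1,3]$, with equality at the endpoints. On $[1,3]$ this is immediate. On $[-1,1]$, convexity gives $6f(u)/f(-1)\le3(1-u)$, so $F(u)-(u-3)\ge\frac14(u+1)(u+3)$. The shock is therefore admissible and has speed $1$.

By Lemma 2.1, the decreasing ramp stays in $[z_+-\rho,z_++\rho]$ and has become a stationary shock at $z_+$ by time $8\rho$. Until then the first shock is to the left of $z_--2\rho$, so the two do not interact. It reaches $z_-$ at time $10\rho$. ∎

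## 3. The size of the trembling

Let $y(\mu)=\int x\cdot e_2\,d\mu(x)$ be the second coordinate of the barycenter. Our main result is the following.

**Theorem 3.1.** *Let $d\ge2$ and $T=1$, and let $m$ satisfy Assumption 1.2. There are a pair $(b,\sigma_0)$ satisfying Assumption 1.1, integers $N_j\to\infty$, and integers $n_j\ge5N_j^\theta/\log N_j$ such that the following hold for $N=N_j$ as $j\to\infty$.*

1. *With probability tending to one, both $1$ and $-1$ are Nash equilibria at $(1,\mu^N_{\mathbf X})$, and*
$$\sigma_N(1,\mathbf X)=(-1)^{\lfloor2^{n_j}y(\mu^N_{\mathbf X})\rfloor}.\tag{3.1}$$
2. *Uniformly over $\eta\ge\exp(-N^\theta/\log N)$, we have $\mathcal E_N(\eta)\ge1-o(1)$.*

*Moreover, $b$ is smooth, $\sigma_0$ is continuously differentiable with $D_m\sigma_0$ bounded, and every $\sigma_{0,N}$ is smooth.*

The next theorem improves (1.3), and shows that the example is extremal up to logarithms in the exponent.

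**Theorem 3.2.** *Let $d\ge2$, and let Assumptions 1.1 and 1.2 hold. There is $C=C(d,\Lambda,T,m)$ such that, for all $N\ge3$ and $\eta>0$,*
$$\mathcal E_N(\eta)\le\eta\,\exp\big(CN^\theta(\log N)^C\big).$$

Together they give the following.

**Corollary 3.3.** *Let $d\ge2$, $T=1$, $\varepsilon\in(0,1)$ and $a>0$, and let $m$ satisfy Assumption 1.2. If $a>\theta$, then $\mathcal E_N(\varepsilon^{N^a})\to0$ for all data satisfying Assumption 1.1. If $a<\theta$, this fails for some such data.*

The exponent can be understood as follows. A cube cut into $n=h^{-d}$ cells of side $h$ provides $n$ independent directions in which to deform the population. A field with bounded second derivatives that oscillates on the scale $h$ changes the density at rate $h$. Each stage of the cascade must exceed the sampling fluctuations, and so requires a change of about $N^{-1/2}$. Running all the stages in unit time requires $nN^{-1/2}\lesssim h$, which means $n\lesssim N^\theta$.

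**Remark 3.4.** By Appendix A, the example is the projection of a game of the type in Section 1.1 with state space $\mathbb R^{d+2}$. So, under our assumptions, noise $\varepsilon^{\sqrt N}$ suffices for games in every dimension, and no exponent below $1/2$ has this property. (For $d=1$, add a dummy coordinate before applying Theorem 3.2.) The field $b$ is neither monotone in $\sigma$ nor diagonal. Those conditions appear elsewhere in [Gra25], but are not hypotheses of its Theorem 3.3.

## 4. Proof of Theorem 3.1

### 4.1. Coordinates on the space of measures

Fix $\phi,\psi\in C_c^\infty((0,1)^d)$ with $\phi\ge0$, $\phi\not\equiv0$, $|D\phi|\le1$, and $\psi(x)=x\cdot e_1$ near the support of $\phi$. A *cell* is a cube $c=x_c+(0,h)^d$ with $h\le1$. Put
$$\phi_c(x)=\phi\Big(\frac{x-x_c}h\Big),\qquad\psi_c(x)=\psi\Big(\frac{x-x_c}h\Big),\qquad V_c=h\phi_ce_1,$$
and let $\Phi_c^s$ be the flow of $V_c$. Define
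$$G_c(\mu)=\frac{\int\psi_c\,d(\mu-m)}{\int\phi_c\,dm},\qquad J_c(\mu)=\frac{\int\phi_c\,d\mu}{\int\phi_c\,dm}.$$
Along $\mu_s=(\Phi_c^s)_\sharp\mu$ we have
$$\frac d{ds}G_c=J_c,\qquad\Big|\frac d{ds}J_c\Big|\le J_c.\tag{4.1}$$

If $J_c(\mu)>\frac14$ and $|G_c(\mu)|<\frac18$, it follows that there is a unique $s$ with $G_c(\mu_{-s})=0$, and that $|s|<1$. Let $s_c(\mu)$ be this number multiplied by a fixed smooth cutoff in $(J_c,G_c)$. We take the cutoff compactly supported in that region and equal to one on $[\frac12,2]\times[-\frac1{10},\frac1{10}]$. By (4.1) and the implicit function theorem, $s_c$ has the following properties.

- **(a)** It is continuously differentiable on $\mathscr P_2$ and smooth on $N$-point configurations. The derivative $D_ms_c(\mu,\cdot)$ is supported in $c$ and bounded by $C/(h\,m(c))$. If $\mu(c)=0$, then $s_c(\mu)=0$.
- **(b)** If $G_c(\mu)=0$ and $|J_c(\mu)-1|<\frac14$, then $s_c(\mu_s)=s$ for $|s|<\frac1{20}$.
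- **(c)** Near $(J_c,G_c)=(1,0)$ we have $s_c=G_c+O(G_c^2+(J_c-1)^2)$.

Flows of disjoint cells commute and do not affect each other's coordinates. All of them preserve $y$.

### 4.2. The data

Fix two unit cells with disjoint closures. Call their coordinates $z,w$ and their fields $V_z,V_w$. Let $\rho>0$ be small, and choose smooth functions of $w$ as follows.

- $\Gamma:\mathbb R\to[-1,1]$ is odd, equals $1$ on $(-\infty,-4\rho]$, and equals $\frac12$ on $[-3\rho,-\rho]$.
- $\chi:\mathbb R\to[0,1]$ is supported in $(-3\rho,-\rho)$ and equals one on a sequence of disjoint intervals $I_1,I_2,\dots$.
- $\chi_j:\mathbb R\to[0,1]$ is supported in $I_j$ and equals one near a point $w_j$.

We build one cascade for each *level* $j\ge1$, by induction, with $N_0=1$. First choose a unit cube $Q_j$, at positive distance from the earlier cubes and at distance at least $j$ from the origin, such that
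$$m(Q_j)\le2^{-j}/N_{j-1}.\tag{4.2}$$
Then choose $N=N_j>N_{j-1}$ large. Below, $C_j$ denotes constants that depend only on the choices made before $N_j$. We will meet finitely many quantities that tend to zero as $N_j\to\infty$ with those choices fixed, and we take $N_j$ so large that each is at most $2^{-j}$.

Dropping the index $j$, put $\ell=N^{-1/2}\log N$. Let $h$ be the smallest integer power of $2$ with $h^{d+1}\ge\ell$, and put $n=h^{-d}$. For large $N$,
$$5N^\theta/\log N\le n\le N^\theta,\qquad n\ell\le h,\qquad h^2\ge N^{-1/3}.\tag{4.3}$$
Cut $Q_j$ into $n$ cells of side $h$. Since $n$ is a power of $2$, there is an $n\times n$ matrix $(A_{kc})$ with entries $\pm1$ and orthogonal rows. Define
$$\xi_k=\frac1{n\ell}\sum_cA_{kc}s_c,\qquad E_k=\ell\sum_cA_{kc}V_c,\qquad1\le k\le n.$$
Where (b) applies, $E_k$ acts as $\partial/\partial\xi_k$. By (a), $|D_m\xi_k|\le C_j/(\ell h)$ everywhere. The signal at level $j$ is
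$$\delta_j=2^{-n-2}\sin(2^n\pi y)\,\vartheta\big(N(y-y(m))\big),$$
where $\vartheta:\mathbb R\to[0,1]$ is smooth, vanishes on $[-1,1]$, and equals one outside $[-2,2]$.

Let $\alpha^j,\gamma^j$ be the functions of Lemma 2.3, mollified at a scale $\kappa_j<1$ to be chosen, and evaluated at $(4+4\delta_j,\xi_1,\dots,\xi_n)$. Mollification preserves their bounds, order, Lipschitz constants and monotonicity, as well as their values for $\xi_n<35$.

**The coupling.** Put
$$z_-=\sum_j\chi_j(w)\ell_j\,(w-w_j+h_j^2\alpha^j),\qquad z_+=\sum_j\chi_j(w)\ell_j\,(w-w_j+h_j^2\gamma^j).$$
Write $S(w,\boldsymbol\delta)=\frac1{10}\chi(w)P(z;z_-,z_+)$, displaying only the dependence on $w$ and on $\boldsymbol\delta=(\delta_j)_j$. Define
$$\sigma_0=\Gamma(w)+S(w,\boldsymbol\delta)-S(-w,\mathbf 0).\tag{4.4}$$
This function takes values in $[-1,1]$. It is nondecreasing in each $\delta_j$, and it is odd in $w$ when $\boldsymbol\delta=\mathbf 0$.

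The $j$th terms of $z_\pm$ and their Wasserstein derivatives are bounded by $C_jh_j\le2^{-j}$. So $\sigma_0$ is continuously differentiable with bounded derivative.

On a bounded set of configurations with a given number of players, all but finitely many $Q_j$ are empty. For these $j$ we have $\xi_n=0$, and the $j$th terms are $\chi_j(w)\ell_j(w-w_j\pm h_j^2)$. We may assume that their $C^j$ norms in $w$ are at most $2^{-j}$. Thus every $\sigma_{0,N}$ is smooth.

**The velocity field.** To run a flux $\mathsf F\in\{\pm f,F\}$ along a field $V$ for a duration $\tau$ within a given time interval, we add to $b$ the term
$$\lambda(t)\,\mathsf F'(10|\sigma|-5)\,V(x).$$
Here $\lambda\ge0$ is a fixed smooth bump, rescaled to that interval and to have integral $\tau$. This term is smooth and even in $\sigma$. The schedule is as follows.

1. During $[0,\frac13]$, perform the two runs of Proposition 2.4 along $V_z$.
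2. During $[\frac13,\frac23]$, for all levels at once, perform stages $1,\dots,n_j$ along $E_1,\dots,E_{n_j}$, using $2n_j$ consecutive intervals of equal length.
3. During $[\frac23,1]$, take $b=\lambda(t)\,\sigma\,V_w$ with $\int\lambda=16\rho$.

The levels have disjoint supports, which form a locally finite family, so $b$ is smooth. By (4.3), on $Q_j$,
$$|b|+|\partial_\sigma b|\le Ch^2,\qquad|D_xb|\le Ch,\qquad|D_x^2b|\le C,\qquad|\partial_tb|\le Cnh^2,$$
with $C$ independent of $j$. Since $h^2n^{2/d}=1$, the field is Hölder in $t$ with exponent $2/d$. Hence Assumption 1.1 holds.

The time integral of the largest speed is at most $C\rho$ in the coordinates $z,w$, and at most $Cn_j\ell_j\le Ch_j$ in each coordinate $s_c$ of level $j$. We choose $\rho$ and the $N_j$ so that these numbers are less than $\frac1{40}$.

### 4.3. The entropy solution

Fix $j$ and $N=N_j$. Let $\mathcal C$ consist of the cells of $z$ and $w$ and the cells of levels $1,\dots,j$.

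**Step 1: Reduction to constant fields.** Let $\Sigma$ be the set of configurations with $G_c=0$ and $|J_c-1|<\frac14$ for all $c\in\mathcal C$, and with no player in $\bigcup_{i>j}\overline{Q_i}$. Since $\mathbf V_c\cdot DG_{c'}$ equals $J_c$ for $c=c'$ and zero otherwise, $\Sigma$ is a smooth manifold transversal to the flows. By (b), the map
$$(\mathbf s,\mathbf x^\circ)\mapsto\Big(\prod_{c\in\mathcal C}\Phi_c^{s_c}\Big)(\mathbf x^\circ)$$
is a diffeomorphism of $(-\frac1{20},\frac1{20})^{\mathcal C}\times\Sigma$ onto an open set $\Omega$ of configurations, and $\mathbf s$ is the vector of coordinates from Section 4.1.

On $\Omega$ we have $\mathbf b=\sum_{c\in\mathcal C}\beta_c(t,\sigma)\mathbf V_c$. The entropy inequalities read
$$\partial_t|\sigma-k|+\sum_c\mathbf V_c\cdot D\Big(\operatorname{sgn}(\sigma-k)\int_k^\sigma\beta_c(t,u)\,du\Big)\le0$$
in distributions, for all constants $k$. This formulation is invariant under smooth changes of variables. In our coordinates $\mathbf V_c=\partial_{s_c}$, and $y$ depends only on $\mathbf x^\circ$.

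By finite speed of propagation, $\sigma_N$ agrees a.e. on $\{|\mathbf s|_\infty<\frac1{40}\}$ with the entropy solution $\hat\sigma$ of
$$\partial_t\hat\sigma+\sum_c\beta_c(t,\hat\sigma)\,\partial_{s_c}\hat\sigma=0\quad\text{on }\mathbb R^{\mathcal C}.$$
Its initial datum is (4.4), with $y$ as a parameter and with $(\alpha^i,\gamma^i)=(-1,1)$ for $i>j$.

**Step 2: The position of the sample.** By (4.2), the cubes of higher levels are empty with probability at least $1-2^{-j}$. The remaining estimates in this step hold with probability tending to one as $N_j\to\infty$.

For the cells chosen before level $j$, Hoeffding's inequality gives $|G_c|+|J_c-1|\le C_j\sqrt{\log N/N}$. For a cell of level $j$, the quantities $G_c$ and $J_c-1$ are averages of $N$ independent centered variables whose size and variance are at most $C_jn$. Bernstein's inequality bounds all of them by $C_j\sqrt{n\log N/N}$. Thus $\mathbf X\in\Omega$ and $|\mathbf s|_\infty<\frac1{40}$.

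Next, $\frac1n\sum_cA_{kc}G_c$ is the integral against $\mu^N_{\mathbf X}-m$ of a function bounded by $C_j$. By Hoeffding's inequality, (c), and $n\le N^\theta$,
$$\frac{|z|+|w|}\ell+\max_{k\le n}|\xi_k|\le\frac{C_j}\ell\Big(\sqrt{\frac{\log N}N}+\frac{n\log N}N\Big)\longrightarrow0.\tag{4.5}$$
By the central limit theorem, $2/N\le|y-y(m)|\le1/N_{j-1}$. Hence
$$\delta_i=0\ \text{ for }i<j,\qquad\delta_j=2^{-n-2}\sin(2^n\pi y).\tag{4.6}$$

Finally, since $\log m$ is Lipschitz,
$$\big\|\operatorname{Law}(\mathbf X+t\mathbf e_2)-\operatorname{Law}(\mathbf X)\big\|_{TV}\le CN2^{-n}\qquad\text{for }0\le t\le2^{-n},\tag{4.7}$$
where $\mathbf e_2=(e_2,\dots,e_2)$. This translation adds $t$ to $y$. Averaging over $t$ shows that, with probability tending to one,
$$|\sin(2^n\pi y)|\ge1/\log N.\tag{4.8}$$

**Step 3: Reading the signal.** For the moment, leave $\alpha^j,\gamma^j$ unmollified. Give all variables other than $w$ their values at the sample.

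Let $\sigma^0$ be the solution with $\boldsymbol\delta=\mathbf 0$. Up to time $\frac23$, the variable $w$ is a parameter and $b$ is even in $\sigma$. So $\sigma^0(\frac23)$ is odd in $w$. By (4.6) and the comparison principle, $(\hat\sigma-\sigma^0)(\frac23)$ vanishes for $w\notin I_j$, and on $I_j$ it is zero or has the sign of $\delta_j$.

Suppose that $\chi_j(w)=1$ and that
$$\zeta:=\frac{z-\ell(w-w_j)}{\ell h^2}\in(-1,1).$$
By Proposition 2.4 and Lemma 2.3, $10\hat\sigma-5$ equals $U_n$ at time $\frac13$. It does not depend on the coordinates of the other levels, so their stages have no effect. Proposition 2.2 now gives
$$(\hat\sigma-\sigma^0)(\tfrac23)=\tfrac1{10}2^n\delta_j=\tfrac1{40}\sin(2^n\pi y).$$
By (4.5), the values of $w$ just considered fill an interval of length $2h^2$.

During the last third of the time we run the flux $\sigma^2/2$ in $w$ for a duration $16\rho$. The datum equals $1$ for $w\le-4\rho$ and $-1$ for $w\ge4\rho$. By Lemma 2.1, $\hat\sigma(1)=\operatorname{sgn}(w_*-w)$, where
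$$w_*=\tfrac12\int(\hat\sigma-\sigma^0)(\tfrac23)\,dw.$$
This number has the sign of $\sin(2^n\pi y)$. By (4.3) and (4.8),
$$|w_*|\ge\frac{h^2}{40\log N}>\ell.$$
The sample has $|w|<\ell$, so (3.1) follows.

Now restore the mollification, which changes $\sigma_0$ by $O(\kappa_j)$ uniformly. By local $L^1$ stability, we can choose $\kappa_j$ so that $\sigma_N(1,\mathbf X)$ changes by at most $2^{-j}$ in expectation. This choice depends only on $N_j$, $m$ and the uniform bounds on $b$, so it can be made before level $j+1$. Lemma 2.1 still forces the value to be $\pm1$ on $\{|\mathbf s|_\infty<\frac1{40}\}$. Thus (3.1) holds with probability tending to one.

If the players anticipate $\sigma=\pm1$, the backward flow stays in $\Omega$ and takes $w$ to $w\mp16\rho$, where $\sigma_0=\pm1$. Both values therefore solve (1.1). This proves part 1.

### 4.4. The effect of noise

By Itô's formula, $\sigma_{N,\eta}(1,\mathbf x)=\mathbb E\,\sigma_{N,\eta}(1-\tau,\mathbf Y_\tau)$. Here $\mathbf Y$ starts at $\mathbf x$, is driven by $\eta$ times a Brownian motion, and has drift bounded by $\Lambda\sqrt N$.

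By Girsanov's theorem and Pinsker's inequality, the law of $\mathbf Y_\tau$ is within total variation distance $C\sqrt{N\tau}/\eta$ of $\mathcal N(\mathbf x,\eta^2\tau I)$. Comparing two such Gaussians gives
$$|\sigma_{N,\eta}(1,\mathbf x)-\sigma_{N,\eta}(1,\mathbf x')|\le\frac C\eta\Big(\sqrt{N\tau}+\frac{|\mathbf x-\mathbf x'|}{\sqrt\tau}\Big).$$
Take $\tau=2^{-n}$ and $\mathbf X'=\mathbf X+2^{-n}\mathbf e_2$. If $\eta\ge\exp(-N^\theta/\log N)$, then $\eta\ge2^{-n/3}$ by (4.3), and so
$$|\sigma_{N,\eta}(1,\mathbf X)-\sigma_{N,\eta}(1,\mathbf X')|\le C\sqrt N\,2^{-n/6}\to0.$$
On the other hand, (3.1) and (4.7) show that $|\sigma_N(1,\mathbf X)-\sigma_N(1,\mathbf X')|=2$ with probability tending to one. The triangle inequality and (4.7) give $2-o(1)\le2\mathcal E_N(\eta)$, uniformly in $\eta$. This proves part 2. ∎

**Remark 4.1.** The same proof gives two variants.

1. We may choose $h$ so that $5(\log N)^2\le n\le C(\log N)^2$. Then all derivatives of $b$ are bounded, and part 2 holds for $\eta\ge e^{-(\log N)^2}$. So no negative power of $N$ is a sufficient noise level, even for such fields.
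2. To obtain bounded support, as in [Gra25, Assumption 3.1], multiply $\sigma_0$ by a smooth cutoff in the second moment that equals one on a large interval. Assumption 1.1 is preserved. Since the flows keep every player in her unit cube, the cutoff is not seen from the sample, and parts 1 and 2 still hold.

## 5. Proof of Theorem 3.2

We carry out Kuznetsov's argument with a weight given by an optimal control problem. Weights of this kind are due to Alibaud, Endal and Jakobsen [AEJ18]; see also [Pog18]. In our case the mass of the weight is a Shtarkov integral [Sht87], and the main task is to estimate it.

Throughout, $C$ depends only on $d,\Lambda,T,m$. For a measurable control $a:[0,T]\to[-1,1]$, let $Y^a_{t,s}$ be the flow of $b(s,a_s,\cdot)$ from time $t$ to time $s$. Put
$$m^a_t(x)=m\big(Y^a_{t,T}(x)\big)\exp\int_t^T\operatorname{div}b\big(s,a_s,Y^a_{t,s}(x)\big)\,ds,$$
$$M(t,\mathbf x)=\sup_a\prod_{i=1}^Nm^a_t(x_i),\qquad\mathcal S_N=\int M(0,\mathbf x)\,d\mathbf x.$$
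Each $m_t^a$ is a probability density, $\log m^a_t(x)$ is $C$-Lipschitz in $(t,x)$, and $|\log(m_t^a/m)|\le C$. In particular, $1\le\mathcal S_N\le e^{CN}$. The theorem follows from the two estimates
$$\mathcal E_N(\eta)\le CN^2\eta\,\mathcal S_N,\qquad\log\mathcal S_N\le CN^\theta(\log N)^C.\tag{5.1}$$

### 5.1. Weighted $BV$ estimates

For the first estimate we may assume $\eta\le N^{-2}$. For a constant $k\in[-1,1]$, write
$$\mathcal L_kM=\partial_tM+\operatorname{div}\big(\mathbf b(t,k,\mathbf x)M\big).$$
Controls equal to $k$ on $[t,t']$ give $M(t,\mathbf x)\ge M(t',\mathbf Y^k_{t,t'}(\mathbf x))\det D\mathbf Y^k_{t,t'}(\mathbf x)$. Hence $\mathcal L_kM\le0$ for all $k$ at every point where the locally Lipschitz function $M$ is differentiable.

Let $K_r$ be a product mollifier supported in $[-r,r]^{Nd}$, so that $\int|DK_r|\le CN/r$. Put $\tilde M=M*K_{1/N}$, with convolution in $\mathbf x$. The functions $\log M$ and $\operatorname{div}\mathbf b$ are $C\sqrt N$-Lipschitz in $\mathbf x$, and $\mathbf b$ is $\Lambda$-Lipschitz. The support of $K_{1/N}$ has diameter $C/\sqrt N$. Therefore
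$$C^{-1}M\le\tilde M\le CM,\qquad\mathcal L_k\tilde M\le C\tilde M,\qquad|\Delta\tilde M|\le CN^3\tilde M.\tag{5.2}$$
Also, $\tilde M$ changes by a bounded factor over distances $C/\sqrt N$.

Let $v=\sigma_{N,\eta}$. Differentiating (1.2) and using Kato's inequality gives, in distributions,
$$\partial_t|Dv|+\operatorname{div}\big(\mathbf b(t,v,\mathbf x)|Dv|\big)-(\operatorname{div}_{\mathbf x}\mathbf b)(t,v,\mathbf x)|Dv|\le\Lambda|Dv|+\tfrac{\eta^2}2\Delta|Dv|.$$
We may test this against $\tilde M$, which decays exponentially together with its derivatives. By (5.2), Gronwall's lemma and $|D\sigma_{0,N}|\le\Lambda$,
$$\int|Dv|\,\tilde M\,d\mathbf x\le C\mathcal S_N\qquad\text{for }0\le t\le T.\tag{5.3}$$

### 5.2. Weighted $L^1$ stability

Let $u=\sigma_{N,\eta'}(t,\mathbf x)$ with $\eta'>0$, and let $v=v(t,\mathbf x')$. Let $I$ be the interval between $u$ and $v$, and put $\mathbf q=\int_I\mathbf b(t,k,\mathbf x)\,dk$. In the equation for $v$, replace $\mathbf b(t,v,\mathbf x')$ by $\mathbf b(t,v,\mathbf x)$, at a cost $\Lambda|\mathbf x-\mathbf x'||Dv|$. Kato's inequality then gives
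$$\begin{aligned}\partial_t|u-v|&+(\operatorname{div}_{\mathbf x}+\operatorname{div}_{\mathbf x'})\mathbf q-\int_I\operatorname{div}\mathbf b(t,k,\mathbf x)\,dk\\&\le\Lambda|\mathbf x-\mathbf x'||Dv|+\Big(\tfrac{\eta'^2}2\Delta_{\mathbf x}+\tfrac{\eta^2}2\Delta_{\mathbf x'}\Big)|u-v|.\end{aligned}$$
Test against $\Psi=\tilde M(t,\mathbf x)K_\eta(\mathbf x-\mathbf x')$, and put $e(t)=\iint|u-v|\Psi$.

The transport terms, together with $\partial_t\Psi$, contribute $\iint K_\eta\int_I\mathcal L_k\tilde M\,dk\le Ce$. By (5.3), the first term on the right contributes at most $C\eta\sqrt N\mathcal S_N$. After one integration by parts, the term with $\Delta_{\mathbf x'}$ contributes at most $C\eta^2(N/\eta)\mathcal S_N$. The term with $\Delta_{\mathbf x}$ tends to zero with $\eta'$, as we see by putting both derivatives on $\Psi$. Thus
$$e'\le Ce+CN\eta\,\mathcal S_N+o(1)\qquad\text{as }\eta'\to0.$$

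By (5.3) again, $\iint|v(t,\mathbf x)-v(t,\mathbf x')|\Psi\le C\eta\sqrt N\mathcal S_N$. This bounds $e(0)$, and it allows us to replace $v(T,\mathbf x')$ by $v(T,\mathbf x)$ in $e(T)$. Since $M(T,\cdot)=m^{\otimes N}$, Gronwall's lemma and the limit $\eta'\to0$ give the first estimate in (5.1).

### 5.3. Entropy of the reachable densities

For the second estimate we may assume that $N$ is large. Put $L=\log N$, and write $A\lesssim B$ for $A\le CL^CB$. Let
$$p=\frac{2d}{d+2}\in[1,2),\qquad\mathcal K=[-C_0L,C_0L]^d,\qquad Z=\mathcal K\cap N^{-1}\mathbb Z^d,$$
with $C_0$ to be fixed in Section 5.4. Then $|Z|\le N^C$. We say that a set has *entropy at most $B$ at scale $r$* if it is covered by $e^B$ sets of diameter at most $Cr$.

The next proof uses Maurey's sampling argument [Pis81], combined with a finite-dimensional approximation as is usual for convex hulls, cf. [vdVW96, Section 2.6].

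**Lemma 5.1.** *Let $I$ be a compact time interval, and let $g:I\times[-1,1]\times\mathbb R^d\to\mathbb R$ be continuous, with*
$$|g|\le C,\qquad|g(s,k,x)-g(s,k',x')|\le C\big(|k-k'|^{1/2}+|x-x'|\big).$$
*For $N^{-2}\le r\le1$, the set of averages $\bar g=|I|^{-1}\int_Ig(s,a_s,\cdot)\,ds$ has entropy $\lesssim r^{-p}$ at scale $r$ in $\ell^\infty(Z)$.*

*Proof.* We first reduce to a polytope. Take an $r$-net of the unit ball of $\ell^1(Z)$ with at most $(3/r)^{|Z|}$ elements. For $\lambda$ in this net, put $g_\lambda(s)=\max_k\langle\lambda,g(s,k,\cdot)\rangle$. Draw $N^C$ independent uniform times $s_i\in I$. By Hoeffding's inequality and a union bound, with positive probability
$$|I|^{-1}\int_Ig_\lambda\le\max_ig_\lambda(s_i)+r$$
for every $\lambda$ in the net. Fix such times.

Let $\mathcal G$ consist of the functions $g(s_i,k,\cdot)$, with $k$ in a grid of mesh $r^2$. Then $|\mathcal G|\le N^C$, and $\langle\lambda,\bar g\rangle\le\max_{\mathcal G}\langle\lambda,\cdot\rangle+Cr$ on the whole unit ball of $\ell^1(Z)$. By the Hahn–Banach theorem, every $\bar g$ is within $Cr$ of $\operatorname{conv}\mathcal G$.

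Put $\kappa=r^{2/(d+2)}$. Let $\Pi$ replace a function, on each cube of a grid of mesh $\kappa$, by its value at one point of that cube. Then $\Pi\operatorname{conv}\mathcal G$ is a bounded subset of a space of dimension $\lesssim\kappa^{-d}=r^{-p}$. So it has entropy $\lesssim r^{-p}$ at scale $r$.

The elements of $(1-\Pi)\mathcal G$ are bounded by $C\kappa$. Given a convex combination of them, sample $\lceil CL\kappa^2r^{-2}\rceil$ elements according to its weights. By Hoeffding's inequality, with positive probability their average is within $r$ of the combination on all of $Z$. The logarithm of the number of possible averages is $\lesssim\kappa^2r^{-2}=r^{-p}$. Adding the two coverings proves the lemma. ∎

**Lemma 5.2.** *For $N^{-1}\le r\le1$, the family $\mathcal F=\{\log m_0^a\}$ has entropy $\lesssim r^{-p}$ at scale $r$ in $L^\infty(\mathcal K)$.*

*Proof.* Write $Y^a_t=Y^a_{0,t}$. Fix a control $a^\circ$, and put
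$$g(s,k,x)=(b,\operatorname{div}b)\big(s,k,Y_s^{a^\circ}(x)\big).$$
Interpolating between the bounds on $\partial_\sigma b$ and $D_x^2b$ shows that $D_xb$ is $\frac12$-Hölder in $\sigma$. So Lemma 5.1 applies to each component of $g$.

Apply it at scale $2^ir/L$ on every dyadic subinterval of $[0,T]$ of length $2^{-i}T$, for $2^{-i}\ge r$. Since $p\ge1$, the total entropy is $\lesssim\sum_i2^i(2^ir)^{-p}\lesssim r^{-p}$. Every $[0,t]$ is a union of at most $CL$ of these intervals and a remainder of length $Cr$. We have therefore split the controls into classes, whose number has logarithm $\lesssim r^{-p}$, such that within each class
$$\sup_{t\le T,\ x\in Z}\Big|\int_0^t\big(g(s,a_s,x)-g(s,a'_s,x)\big)\,ds\Big|\le Cr.\tag{5.4}$$

Start from the trivial partition of the controls and refine it repeatedly. At each step, split every class by (5.4), using an element $a^\circ$ of that class. Let $D_i$ be the supremum of
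$$e^{-4\Lambda t}|Y^a_t(x)-Y_t^{a'}(x)|$$
over $t\le T$, $x\in Z$, and $a,a'$ in the same class after $i$ steps. If $a,a'$ are in the same class after $i+1$ steps, then on $Z$
$$|Y_t^a-Y_t^{a'}|\le Cr+\Lambda\int_0^t\big(|Y^a_s-Y_s^{a^\circ}|+|Y_s^{a'}-Y_s^{a^\circ}|\big)\,ds.$$
Hence $D_{i+1}\le Cr+\frac12D_i$, and $D_i\le Cr$ after $CL$ steps.

After one more step, the last component of (5.4) and the Lipschitz bounds on $\log m$ and $\operatorname{div}b$ give $|\log m_0^a-\log m_0^{a'}|\le Cr$ on $Z$ within each class. These functions are $C$-Lipschitz, so the bound extends to $\mathcal K$. The logarithm of the number of classes is $\lesssim r^{-p}$. ∎

### 5.4. The mass of the weight

Bounding a Shtarkov integral by chaining goes back to Opper and Haussler [OH99] and to Cesa-Bianchi and Lugosi [CL01]. We give the argument, since we must also handle the complement of $\mathcal K$.

Put $r_0=N^{-1/(p+2)}$, so that
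$$r_0^{-p}=Nr_0^2=N^\theta.$$
Let $r_i=2^{-i}r_0$ for $0\le i\le J$, where $r_J\in[1/N,2/N)$. By Lemma 5.2 there are $Cr_i$-nets $\mathcal F_i\subset\mathcal F$ in $L^\infty(\mathcal K)$ with $\log|\mathcal F_i|\lesssim r_i^{-p}$. For $l\in\mathcal F$, let $l_i$ be a nearest point in $\mathcal F_i$. Then
$$\mathcal S_N\le\sum_{l^\circ\in\mathcal F_0}\mathbb E^\circ\exp\sup_{l:\,l_0=l^\circ}\sum_{k=1}^N(l-l^\circ)(X_k),\tag{5.5}$$
where under $\mathbb E^\circ$ the $X_k$ are independent with density $e^{l^\circ}$.

Let $C_1$ bound $|l-l'|$ on $\mathbb R^d$ for $l,l'\in\mathcal F$. Since $J\le\log_2N$ and $m$ has exponential tails, we can fix $C_0$ so that
$$Ne^{C_1(J+1)}\,\mathbb P^\circ(X_1\notin\mathcal K)\le1.\tag{5.6}$$
Put $R_0=C_1\#\{k:X_k\notin\mathcal K\}$. For $1\le i\le J$, let
$$R_i=\max\sum_{k=1}^N\big(g(X_k)-\mathbb E^\circ g(X_k)\big),$$
the maximum being over the finitely many functions $g=(l_i-l_{i-1})1_{\mathcal K}$, $l\in\mathcal F$. Each of these is bounded by $Cr_i$.

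By Jensen's inequality, $\mathbb E^\circ(l-l^\circ)(X_1)\le0$. Together with (5.6) and $Nr_J\le2$, this shows that the supremum in (5.5) is at most $C+\sum_{i=0}^JR_i$.

Take $\lambda_i=4^i(J+1)$, so that $\sum_i\lambda_i^{-1}\le1$. Hölder's inequality gives
$$\log\mathbb E^\circ e^{\sum_iR_i}\le\sum_{i=0}^J\lambda_i^{-1}\log\mathbb E^\circ e^{\lambda_iR_i}.$$
The term $i=0$ is at most $1$ by (5.6). For $i\ge1$, Hoeffding's lemma and $p\le2$ bound the $i$th term by
$$\lambda_i^{-1}\log\big(|\mathcal F_i||\mathcal F_{i-1}|\big)+C\lambda_iNr_i^2\lesssim r_0^{-p}+Nr_0^2\lesssim N^\theta.$$
There are at most $CL$ terms, and $\log|\mathcal F_0|\lesssim N^\theta$. So (5.5) gives $\log\mathcal S_N\lesssim N^\theta$. This is the second estimate in (5.1), and Theorem 3.2 follows. ∎

## 6. Conclusion

For independently placed players, and under Assumptions 1.1 and 1.2, the noise $\varepsilon^N$ of [Gra25] can be enlarged to $\varepsilon^{N^a}$ for every $a>d/(2d+2)$, and in general not for any $a<d/(2d+2)$. In the example, the entropy solution selects a genuine Nash equilibrium with high probability. To know which one, however, the players would need about $N^\theta$ binary digits of their barycenter.

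Several questions remain. Our two bounds differ by powers of $\log N$ in the exponent. For $d=1$, adding a dummy coordinate gives the upper bound with exponent $1/3$, and we do not know the sharp value. The higher derivatives of our coupling are not bounded uniformly in $N$, and we do not know whether such bounds, or monotonicity of $b$ in $\sigma$, would lower the exponent. Finally, it would be interesting to remove the two extra coordinates used below.

## Appendix A. Realizing a velocity field by a game

**Proposition A.1.** *Let $b$ be smooth and satisfy Assumption 1.1 with $T=1$. There is a smooth, time-independent Hamiltonian on the state space $\mathbb R^{d+2}$, uniformly convex in the momentum, whose optimal velocity for the terminal cost $g(\sigma,x,x',x'')=\sigma x'$ is $(b(t,\sigma,x),\sigma,t)$, for $0\le t\le1$ and $|\sigma|\le1$.*

*Proof.* Extend $b$ smoothly to $(t,\sigma)\in\mathbb R^2$, with support in a fixed compact set in these variables. Write $(p,q,r)$ for the momenta of $(x,x',x'')\in\mathbb R^d\times\mathbb R\times\mathbb R$. For a smooth function $K\ge1$, put
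$$H=\frac{K(x)^2|p|^2+q^2+r^2}2-x''+\sum_{i=1}^db^i(r,q,x)\,\frac{\sin(K(x)p_i)}{K(x)}.$$
In the variables $(Kp,q,r)$, the Hessian of the last sum is bounded by $B(x)/K(x)$, where $B$ is locally bounded and depends only on $b$. Choosing $K\ge2B$ makes $H$ uniformly convex in $(p,q,r)$.

The function
$$v=\sigma x'+tx''-\tfrac12\sigma^2t-\tfrac16t^3$$
has gradient $(0,\sigma,t)$ and solves $\partial_tv+H=0$ with $v(0)=g$. By the Fenchel inequality, it is the value function for the Lagrangian dual to $H$. The unique optimal velocity is the momentum gradient of $H$ at $(0,\sigma,t)$, which is $(b(t,\sigma,x),\sigma,t)$. ∎

Let the coupling act on the $x$-marginal. Then $\sigma_N$ and $\sigma_{N,\eta}$ do not depend on the two new coordinates. So parts 1 and 2 of Theorem 3.1 hold for this game, with $\theta=d/(2d+2)$, for any initial law whose $x$-marginal is $m$.

## References

[AEJ18] N. Alibaud, J. Endal and E. R. Jakobsen. Optimal and dual stability results for $L^1$ viscosity and $L^\infty$ entropy solutions. arXiv:1812.02058.

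[CD22] A. Cecchin and F. Delarue. Selection by vanishing common noise for potential finite state mean field games. *Comm. Partial Differential Equations* 47, 2022.

[CDFP19] A. Cecchin, P. Dai Pra, M. Fischer and G. Pelino. On the convergence problem in mean field games: a two state model without uniqueness. *SIAM J. Control Optim.* 57, 2019.

[CDZ26] L. Campi, L. Di Persio and L. Zorzi. Trembling-hand perfection in mean field games. arXiv:2609.05083.

[CL01] N. Cesa-Bianchi and G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning* 43, 2001.

[Daf16] C. M. Dafermos. *Hyperbolic Conservation Laws in Continuum Physics*. Springer, fourth edition, 2016.

[DF20] F. Delarue and R. Foguen Tchuendom. Selection of equilibria in a linear quadratic mean-field game. *Stochastic Process. Appl.* 130, 2020.

[GM24] P. J. Graber and A. R. Mészáros. On some mean field games and master equations through the lens of conservation laws. *Math. Ann.*, 2024.

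[Gra25] P. J. Graber. A "trembling hand perfect" equilibrium for a certain class of mean field games. arXiv:2506.11868.

[HMC06] M. Huang, R. P. Malhamé and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6, 2006.

[Kru70] S. N. Kružkov. First order quasilinear equations in several independent variables. *Math. USSR-Sb.* 10, 1970.

[Kuz76] N. N. Kuznetsov. Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. *USSR Comput. Math. Math. Phys.* 16, 1976.

[LL07] J.-M. Lasry and P.-L. Lions. Mean field games. *Japan. J. Math.* 2, 2007.

[OH99] M. Opper and D. Haussler. Worst case prediction over sequences under log loss. In *The Mathematics of Information Coding, Extraction and Distribution*. Springer, 1999.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

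[Pog18] N. Pogodaev. Estimates of the domain of dependence for scalar conservation laws. *J. Differential Equations* 265, 2018.

[Sht87] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems Inform. Transmission* 23, 1987.

[vdVW96] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
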